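# K-NN active learning under mean-value smoothness: exact exponents and an impossibility theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passive $k$-NN rate of Chaudhuri and Dasgupta needs only that the regression function be close to its averages over balls of small probability. The known minimax rates in active learning assume more: they control the regression function at every pair of points. We determine what active learning achieves under the weaker hypothesis, with smoothness $\alpha$, margin exponent $\beta$ and dimension $d\ge2$. For arbitrary marginals it does not improve the passive rate, even in the plane. Under an overlap condition, satisfied by doubling measures and by bounded densities with a finite moment, a parameter-free nearest neighbor algorithm has excess risk $n^{-\gamma+o(1)}$, where
$$\gamma=\frac{\alpha(\beta+1)}{2\alpha+d-\beta\min\{\alpha,\ d/(d-1+\beta)\}}.$$
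This exponent is minimax optimal for all $0<\alpha\le1$ and $\beta\ge0$. It exhibits a new transition at $\alpha(d-1+\beta)=d$, beyond which the usual active rate is unattainable.

## 1 Introduction

An active learner receives a pool of unlabeled points and chooses which labels to buy. In nonparametric classification, it saves labels by requesting them where the regression function $\eta$ is close to $1/2$. Under Hölder, margin and strong density assumptions, this improves the passive rate by a power of the budget (Minsker, 2012; Locatelli et al., 2017).

Chaudhuri and Dasgupta (2014) removed density assumptions from the passive theory by measuring smoothness with the marginal distribution. Ndjia Njike and Siebert (2020) set out to do the same in active learning, with Gaussian and discrete marginals in mind. They obtained the active rate under a *pointwise* smoothness condition and a doubling assumption. The passive theorem needs neither: it only compares $\eta(x)$ with the *average* of $\eta$ over balls centered at $x$. This leaves open whether active learning improves on $k$-NN under the hypothesis that $k$-NN itself requires.

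The obstacle is that an average can be close to $1/2$ by cancellation. The neighborhoods of the uncertain points may then consist almost entirely of easy points, and the margin assumption no longer bounds the number of these neighborhoods. We show that this can cancel the whole advantage of active learning. For marginals with limited overlap of neighborhoods, we determine exactly how much of the advantage remains.

Section 2 gives the definitions, and Section 3 compares our rates with earlier ones. Section 4 describes the algorithm. Section 5 states the theorems and outlines their proofs, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Active learning setting

Let $d\ge2$, and let $P$ be a distribution on $\mathbb R^d\times\{0,1\}$. Write $\mu$ for its marginal, $S$ for the support of $\mu$, and
$$\eta(x)=P(Y=1\mid X=x),\qquad \psi=2\eta-1.$$
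The Bayes classifier is $f^*=\mathbf 1_{\psi\ge0}$, and the excess risk of a classifier $f$ is
$$R(f)-R(f^*)=\int_{\{f\ne f^*\}}|\psi|\,d\mu. \tag{1}$$
The learner sees the points $X_1,\dots,X_w$ of an i.i.d. sample from $P$. It requests at most $n$ of their labels, sequentially, and returns a classifier $\widehat f_{n,w}$.

### 2.2 $k$-Nearest Neighbors ($k$-NN) neighborhoods

Let $B(x,r)$ and $\bar B(x,r)$ be the open and closed Euclidean balls. For $0<q<1$, set
$$r_q(x)=\min\{r\ge0:\mu(\bar B(x,r))\ge q\},\qquad B_q(x)=\bar B(x,r_q(x)).$$
Thus $B_q(x)$ is the population version of the $qw$ nearest neighbors of $x$. The function $r_q$ is 1-Lipschitz, and
$$\mu(B(x,r_q(x)))\le q\le\mu(B_q(x)).$$

A finite set $F$ is **$q$-separated** if $|x-z|>\frac1{25}\min\{r_q(x),r_q(z)\}$ for all distinct $x,z\in F$.

### 2.3 Regularity, noise and overlap assumptions

Throughout, $\alpha>0$, $\beta\ge0$, $L,C\ge1$, and $a=\alpha/d$.

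**Definition 1 (Mean-value smoothness).** For all $x\in S$ and $r>0$,
$$\left|\frac1{\mu(\bar B(x,r))}\int_{\bar B(x,r)}\psi\,d\mu-\psi(x)\right|\le L\,\mu(B(x,r))^{\alpha/d}. \tag{H1}$$

This is the weaker of the two smoothness conditions in Chaudhuri and Dasgupta (2014), and the one their proofs use. A version with a power of $r$ on the right goes back to Györfi (1981).

**Definition 2 (Margin noise).** For all $t>0$,
$$\mu(|\psi|\le t)\le Ct^\beta. \tag{H2}$$

**Definition 3 (Pointwise smoothness).** For all $x,z\in S$,
$$|\psi(x)-\psi(z)|\le L\,\mu(B(x,|x-z|))^{\alpha/d}. \tag{H3}$$

Condition (H3) implies (H1), but not conversely. For the uniform marginal on a cube, a $C^2$ function that is constant near the boundary satisfies (H1) with $\alpha=2$. For the same marginal, (H3) with $\alpha>1$ allows only constants.

**Definition 4 (Doubling probability).** For all $x\in S$ and $r>0$,
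$$\mu(B(x,2r))\le C_{db}\,\mu(B(x,r)). \tag{H4}$$

We replace (H4) by a much weaker condition.

**Definition 5 (Limited overlap).** For each $u\in(0,1/8]$ there is a Borel set $E_u\subset S$ with $\mu(E_u)\ge1-u$ such that, for every $q\in[u,1/8]$ and every $q$-separated $F\subset E_u$,
$$\sum_{x\in F}\mathbf 1_{B_q(x)}\le M\log(1/u)\quad\text{on }\mathbb R^d. \tag{H5}$$

**Proposition 1.** *Condition (H4) implies (H5), with $M$ depending only on $C_{db}$. Condition (H5) also holds, with $M$ depending only on $(d,s,M_0)$, if for some $s,M_0>0$ and all $x\in S$, $r>0$,*
$$\mu(\bar B(x,r)\setminus\{x\})\le M_0r^s\qquad\text{and}\qquad \mu(r_{1/8}>r)\le M_0r^{-s}. \tag{H6}$$

The proof is in Appendix A.2. Since $r_{1/8}(x)\le|x|+r_{1/8}(0)$, a finite moment of any positive order gives the second part of (H6). Hence (H6) covers every bounded density with such a moment, including Gaussian and Cauchy densities. It also covers uniform distributions on regular grids in the unit cube, with constants independent of the mesh.

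## 3 Convergence rates in nonparametric active learning

### 3.1 Previous work

Castro and Nowak (2008) obtained minimax active rates for smooth decision boundaries. For $\alpha$-Hölder regression functions, under strong density and (H2), the passive rate of Audibert and Tsybakov (2007) is
$$n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}. \tag{2}$$
For $\alpha\le1$ and $\alpha\beta<d$, the active rate is, up to logarithms,
$$n^{-\frac{\alpha(\beta+1)}{2\alpha+d-\alpha\beta}} \tag{3}$$
(Minsker, 2012; Locatelli et al., 2017).

Locatelli et al. also treat Hölder functions under arbitrary marginals on the cube. Both rates deteriorate there, but active learning remains polynomially faster. Kpotufe et al. (2022) show that the gain can disappear if $\{\eta=1/2\}$ is allowed to have positive mass. That mechanism differs from ours: in all our lower bounds, $\eta\ne1/2$ on $S$.

### 3.2 Link with $k$-NN classifiers

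Under (H1) and (H2), for every marginal, the passive $k$-NN rule with $k\asymp n^{2a/(2a+1)}$ has expected excess risk at most a constant times (2). This is Theorem 7(b) in the arXiv version of Chaudhuri and Dasgupta (2014).

Hanneke (2017) attained (3) in the Hölder setting with a nearest neighbor method. Ndjia Njike and Siebert (2020) obtained (3) under (H2), (H3) and (H4). Their adaptive version (2021) drops (H4), uses knowledge of $\mu$, and keeps (H3).

Rittler and Chaudhuri (2023) give a two-stage active $k$-NN rule that is asymptotically faster than the passive one under smoothness and margin assumptions. Dasgupta and Freund (2023) bound label complexity without smoothness assumptions, through the mass of neighborhoods of uncertain points. To our knowledge, the minimax active rate under (H1) has not been determined.

### 3.3 Contributions of the current work

Write each rate as $n^{-\alpha(\beta+1)/(2\alpha+d-G)}$, so that $G$ measures the gain over passive learning. For $0<\alpha\le1$, under (H2), the minimax gains are as follows.

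| Assumptions | Gain $G$ | Reference |
|---|---|---|
| (H3), (H4), $\alpha\beta<d$ | $\alpha\beta$ | Ndjia Njike and Siebert (2020) |
| (H1), (H5) | $\min\{\alpha\beta,\ d\beta/(d-1+\beta)\}$ | Theorems 1 and 2 |
| (H1), arbitrary marginal | $0$ | Theorem 3 |

For example, when $\alpha=1$, $\beta=3$ and $d=4$, the three rates are $n^{-4/3}$, $n^{-1}$ and $n^{-2/3}$.

The main new tool is Proposition 2, which counts the neighborhoods of uncertain points under (H1). Its starting point is the classical observation that a function with the mean-value property is reproduced by radial kernels. For doubling measures, the regularity of such functions is studied by Adamowicz et al. (2019, 2022). We combine a non-doubling version with polynomial zero sets and a recursion on the size of $\psi$.

## 4 KALMS algorithm

### 4.1 Setting

KALMS ($k$-NN Active Learning under Mean-value Smoothness) works in stages of increasing precision. At each stage it covers the undecided region with small balls, whose centers we call *anchors*, and estimates $\psi$ throughout each ball.

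Spending labels on the neighbors of selected points follows Hanneke (2017) and Ndjia Njike and Siebert (2020). Adapting by never revising a decision follows Locatelli et al. (2017). Under (H1), the value of $\psi$ at an anchor need not represent its ball, so we compute a separate weighted average at every point.

### 4.2 Algorithm

Set
$$J=\lceil\log_2n\rceil,\quad K=\lceil\log w\rceil,\quad \tau=w^{-1/4},\quad \Delta_j=2^{-j},\quad k_j=K^2\Delta_j^{-2}.$$
Let $\mathcal G$ be the set of powers of 2 in $[\tau,1/8]$.

The first $w_0=\lceil w/2\rceil$ pool points form the *reference sample*. Its empirical measure is $\widehat\mu$, and $\widehat r_p(c)$ is the distance from $c$ to its $\lceil pw_0\rceil$-th nearest reference point. From the other pool points, form disjoint blocks $\mathcal K_1,\dots,\mathcal K_J$ of size $w_1=\lfloor w/(2J)\rfloor$.

**Algorithm 1 (KALMS).** The only inputs are the pool and $n$. Start with $U_1=\mathbb R^d$ and the default label 0 everywhere. For $j=1,\dots,J$:

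1. For each $p\in\mathcal G$, compute the anchors $\mathcal C_j(p)=\texttt{Cover}(U_j,\mathcal K_j,p)$ and their balls $D_c$.
2. Let $p_j$ be the smallest $p\in\mathcal G$ with $k_j|\mathcal C_j(p)|\le n/J$. If there is none, stop.
3. Call $c\in\mathcal C_j(p_j)$ *heavy* if $\widehat\mu(D_c)\ge\tau$. For each heavy anchor, compute $\widehat\psi_c=\texttt{LocalMean}(c,p_j,k_j)$.
4. For $x\in U_j$, take the first heavy anchor $c$ with $x\in D_c$.
   - If there is none, $x$ is *dropped* and keeps the default label.
   - If $|\widehat\psi_c(x)|>\Delta_j$, give $x$ the final label $\mathbf 1\{\widehat\psi_c(x)>0\}$.
   - Otherwise, put $x$ in $U_{j+1}$.

Step 4 is evaluated at a point only when needed. By step 2, at most $n$ labels are requested.

### 4.3 `Cover` subroutine

Given $(U,\mathcal K_j,p)$, write $\sigma_c=\widehat r_p(c)/K$ and $D_c=\bar B(c,\sigma_c)$. Scan $\mathcal K_j$ in order. Keep a point as an anchor if it belongs to $U$ and to no ball $D_c$ of an earlier anchor. This subroutine requests no labels.

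### 4.4 `LocalMean` subroutine

Given $(c,p,k)$, draw reference indices $i_1,\dots,i_k$ independently, with probabilities proportional to $e^{-|X_i-c|/\sigma_c}$. Request their labels, reusing the same label if an index is repeated. For $x\in D_c$, return
$$\widehat\psi_c(x)=\frac{\sum_lW_l(x)(2Y_{i_l}-1)}{\sum_lW_l(x)},\qquad W_l(x)=\exp\frac{|X_{i_l}-c|-|X_{i_l}-x|}{\sigma_c}. \tag{4}$$
The weights lie in $[1/e,e]$, whatever the marginal. If $\sigma_c=0$, draw uniformly among the reference points equal to $c$, and take $W_l=1$.

## 5 Theoretical motivations

Let $\mathcal P(\alpha,\beta)$ be the class of distributions satisfying (H1) and (H2) with fixed constants $L,C$. Let $\mathcal P'(\alpha,\beta)$ be its subclass satisfying (H5) with a fixed $M$. Define
$$\theta=\min\left\{\frac{\alpha\beta}d,\ \frac\beta{d-1+\beta}\right\},\qquad \gamma=\frac{\alpha(\beta+1)}{2\alpha+d-d\theta}. \tag{5}$$

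### 5.1 Main results

**Theorem 1 (Excess risk of KALMS).** *Let $\alpha>0$, $\beta\ge0$ and $\varepsilon>0$. For all large $n$ and all $w$ with $n^{7+2\beta+2d/\alpha}\le w\le n^{\log n}$,*
$$\sup_{P\in\mathcal P'(\alpha,\beta)}\mathbb E\big[R(\widehat f_{n,w})-R(f^*)\big]\le C'n^{-\gamma+\varepsilon},$$
*where $C'$ depends only on $d,\alpha,\beta,L,C,M,\varepsilon$. If $\alpha(d-1+\beta)<d$, the factor $n^\varepsilon$ can be replaced by a power of $\log n$.*

The upper limit on $w$ is harmless, since a larger pool can be truncated.

In the next two theorems, the class constants are large enough in terms of $(d,\alpha,\beta)$. The lower bounds hold for every active learner with budget $n$, even one that knows $\mu$ and has an unlimited pool.

**Theorem 2 (Optimality of the exponent).** *Suppose that $\alpha\le\max\{d/(d-1+\beta),\,2\beta-1\}$, which holds whenever $\alpha\le1$. There is $c_0>0$ such that, for all large $n$,*
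$$\inf_{\widehat f}\sup_{P\in\mathcal P'(\alpha,\beta)}\mathbb E\big[R(\widehat f)-R(f^*)\big]\ge c_0n^{-\gamma}.$$
*The bound already holds for marginals satisfying (H6) with $s=1$ and a fixed $M_0$.*

**Theorem 3 (No gain for arbitrary marginals).** *For all $d\ge2$, $\alpha>0$ and $\beta\ge0$,*
$$\inf_{\widehat f}\sup_{P\in\mathcal P(\alpha,\beta)}\mathbb E\big[R(\widehat f)-R(f^*)\big]\asymp n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}.$$
*Thus passive $k$-NN is minimax optimal, up to a constant, among all active learners.*

Three remarks complete these statements.

1. Under (H5), active learning gains a power of $n$ whenever $\beta>0$. If $\alpha\le1$ and $\beta\le1$, it attains the full exponent of (3) without pointwise smoothness.
2. Under (H2), (H3) and (H5), with $\alpha\beta<d$, the same algorithm attains (3) up to logarithms (Appendix A.6). This contains the rate of Ndjia Njike and Siebert (2020).
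3. Neither part of (H6) suffices alone. After rescaling, the marginals in Theorem 3 satisfy whichever part one chooses.

### 5.2 Proof sketch

Estimating $\psi$ to precision $\Delta$ requires neighborhoods of mass $p\asymp\Delta^{1/a}$, with about $\Delta^{-2}$ labels in each. The problem is to count the neighborhoods centered where $|\psi|\lesssim\Delta$.

1. **Neighborhoods on which $\psi$ is small.** By (H2) and (H5), at most about $h^\beta/p$ of them satisfy $|\psi|\le h$ throughout.

2. **Neighborhoods on which $|\psi|$ exceeds $h$.** Group these inside larger neighborhoods, of mass about $h^{1/a}$. On each larger neighborhood, $\psi$ is close to a rational function of logarithmic degree. Every small neighborhood in the group crosses a level set of this function, which has dimension at most $d-1$. A large group therefore forces $|\psi|$ to be much larger than $h$ nearby. Iterating bounds the total number by about $h^{-\kappa}$, where $\kappa=\max\{d-1,\,1/a-\beta\}$.

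3. **Label complexity.** Optimizing over $h$ leaves about $p^{\theta-1}$ neighborhoods. Solving $n\approx\Delta^{-2}p^{\theta-1}$ gives the excess risk $\Delta^{1+\beta}\approx n^{-\gamma}$.

For the new lower bounds, each uncertain point is placed between two heavier easy points whose contributions cancel. Theorem 2 arranges these triples along a hyperplane. Theorem 3 gives each triple its own scale, which lets the triples carry a constant fraction of the total mass.

## 6 Conclusion and future work

Mean-value and pointwise smoothness give the same passive rate but different active rates. Under mean-value smoothness, an active gain requires a condition on the marginal. Under limited overlap, its exponent is given by (5) throughout the range $0<\alpha\le1$, $\beta\ge0$.

Some questions remain open. For $\alpha>\max\{d/(d-1+\beta),\,2\beta-1\}$, we prove only the upper bound on $\mathcal P'(\alpha,\beta)$. Beyond the transition, our hard marginals are discrete and not uniformly doubling, so smaller classes of marginals may admit better rates. We have also not optimized the polynomial size of the pool.

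## Appendix A. Detailed proof of Theorem 1

### A.1 Notations

Implicit constants depend only on $d$, the parameters of the assumptions, and the exponent $\kappa$ introduced below. Set
$$\omega_q(x)=\sup\{|\psi(v)|:v\in S\cap B_q(x)\}.$$

We use the following consequence of the main theorem of Wongkew (1993).

**Lemma 1.** *Let $H$ be a nonzero real polynomial of degree at most $D$ on $\mathbb R^d$, with $D\ge1$. For $0<r\le2\rho$, the $r$-neighborhood of $\{H=0\}\cap\bar B(c,\rho)$ has Lebesgue measure at most $C_dD^dr\rho^{d-1}$.*

### A.2 Proof of Proposition 1

Fix $v\in\mathbb R^d$ and a $q$-separated set $F$ such that $v\in B_q(x)$ for all $x\in F$. We must bound $|F|$.

**Under (H4).** Take $E_u=S$. At most one point of $F$ has $r_q(x)=0$, so discard it. For distinct $x,z\in F$, the Lipschitz property gives
$$r_q(x)+r_q(z)\le2\min\{r_q(x),r_q(z)\}+|x-z|<51|x-z|.$$
Hence the balls $B(x,r_q(x)/60)$ are disjoint. By (H4), each has mass at least $C_{db}^{-6}q$.

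Let $x^*\in F$ have the largest radius $R=r_q(x^*)$. All these balls lie in $B(x^*,4R)$, whose mass is at most $C_{db}^2q$. Thus $|F|\le C_{db}^8+1$, counting the discarded point.

**Under (H6).** Set
$$R_+=(M_0/u)^{1/s},\qquad R_-=\tfrac13\big(u/(2M_0)\big)^{1/s},\qquad E_u=\{x\in S:r_{1/8}(x)\le R_+\}.$$
Then $\mu(E_u)\ge1-u$. Let $F\subset E_u$.

Suppose distinct $x,z\in F$ both have radius at most $R_-$. Since $M_0(2R_-)^s<q/2$, the first part of (H6) at $z$ gives $\mu(\{z\})>q/2$. But $z\in\bar B(x,2R_-)\setminus\{x\}$, contradicting (H6) at $x$.

So, with at most one exception, the radii lie in $(R_-,R_+]$. This interval is covered by $O(\log(1/u))$ dyadic intervals $(r/2,r]$. The points with radius in one such interval lie in $\bar B(v,r)$ and are more than $r/50$ apart. There are at most $101^d$ of them. ∎

### A.3 Rational approximation of the regression function

**Lemma 2.** *Assume (H1). Let $\rho>0$, $\mu(\bar B(c,\rho))\ge p>0$, and let $m\ge1$ be an integer. There are polynomials $Q_0,Q_1$ of degree at most $2m$, with $Q_0>0$ on $\bar B(c,\rho)$, such that $g=Q_1/Q_0$ satisfies*
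$$|g-\psi|\le L\mu(\bar B(c,11\rho))^a+2e^{-m/2}/p\quad\text{on }S\cap\bar B(c,\rho), \tag{6}$$
$$|\nabla g|\le\frac{2m}\rho\sup_{S\cap\bar B(c,8\rho)}|\psi|\quad\text{on }\bar B(c,\rho). \tag{7}$$

**Proof.** Let $\phi(x,v)=\big(1-|x-v|^2/(100\rho^2)\big)_+^m$. For $x\in\bar B(c,\rho)$, define
$$Q_0(x)=\int_{\bar B(c,8\rho)}\phi(x,v)\,d\mu(v),\qquad Q_1(x)=\int_{\bar B(c,8\rho)}\phi(x,v)\psi(v)\,d\mu(v).$$
In these integrals $|x-v|\le9\rho$, so the positive part is inactive and $Q_0,Q_1$ are polynomials in $x$. Restricting to $v\in\bar B(c,\rho)$ gives $Q_0(x)\ge0.96^mp$.

The kernel $\phi(x,\cdot)$ is a mixture of indicators of balls $\bar B(x,r)$ with $0<r\le10\rho$. The $\phi$-weighted mean of $\psi$ over all of $\mathbb R^d$ is therefore a convex combination of the averages over these balls. If $x\in S$, (H1) places it within $L\mu(\bar B(c,11\rho))^a$ of $\psi(x)$.

Outside $\bar B(c,8\rho)$ we have $\phi(x,\cdot)\le0.51^m$. Omitting this region changes the weighted mean by at most $2(0.51/0.96)^m/p\le2e^{-m/2}/p$. This proves (6).

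For $|x-v|\le9\rho$,
$$|\nabla_x\log\phi|=\frac{2m|x-v|}{100\rho^2-|x-v|^2}\le\frac m\rho.$$
Now (7) follows from
$$\nabla g(x)=\frac1{Q_0(x)}\int_{\bar B(c,8\rho)}(\psi(v)-g(x))\,\phi\,\nabla_x\log\phi\,d\mu(v).\qquad∎$$

### A.4 Counting the uncertain neighborhoods

**Proposition 2.** *Assume (H1), (H2) and (H5). Fix $\kappa>d-1$ with $\kappa\ge1/a-\beta$. Let $0<u\le p\le1/8$ and $0<t\le2$, and set*
$$\Gamma=M\log(1/u),\qquad m=\lceil2\log(40/(pt))\rceil,\qquad Z=\{x\in E_u:|\psi(x)|\le t\}.$$
*Every $p$-separated set $F\subset Z$ satisfies*
$$|F|\lesssim\Gamma\,m^{O(1)}\left(\frac{t^\beta}p+p^{-\kappa/(\kappa+\beta)}\right). \tag{8}$$

**Proof.**

**Step 1: the margin bound.** Let $q\in[p,1/8]$, and let $F\subset E_u$ be $q$-separated with $\omega_q\le h$ on $F$. Integrating (H5) over $\{|\psi|\le h\}$ and using (H2) gives
$$|F|\le\Gamma Ch^\beta/q. \tag{9}$$

For $h\ge4t$, let $N(h)$ be the largest size of a $q$-separated set $F\subset Z$ with $\omega_q>h$ on $F$, over all $q\in[p,1/8]$. By (H5), $N(h)\le\Gamma/p$. Also $N(h)=0$ for $h\ge1$. Hence
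$$\mathcal A:=\sup_{h\ge4t}h^\kappa N(h)<\infty.$$

**Step 2: passing to larger neighborhoods.** Fix $4t\le h<1$ and a pair $(q,F)$ as in the definition of $N(h)$. Put
$$q'=\min\{1/8,\,(h/(20L))^{1/a}\}\asymp h^{1/a},\qquad \bar q=\max\{q,q'\}.$$
We claim that some $\bar q$-separated subset $F'\subset F$ satisfies
$$|F|\lesssim m^{2d}\sum_{c\in F'}\big(1+\omega_{\bar q}(c)/h\big)^{d-1}. \tag{10}$$

If $q\ge q'$, take $F'=F$. Otherwise, take a maximal $q'$-separated subset $F'$ of $F$. By maximality, the sets
$$F_c=F\cap\bar B(c,r_{q'}(c)/25),\qquad c\in F',$$
cover $F$. Fix $c\in F'$, and write $R=r_{q'}(c)$, $\rho=R/12$ and $\Omega=\omega_{q'}(c)$. If $R=0$, then $|F_c|=1$, so assume $R>0$.

The points of $F_c$ with $r_q(x)>R/25$ are more than $R/625$ apart. There are $O(1)$ of them.

Every other point $x\in F_c$ satisfies $B_q(x)\subset\bar B(c,2R/25)\subset\bar B(c,\rho)$. If such a point exists, then $\mu(\bar B(c,\rho))\ge p$ and Lemma 2 applies. Since $\bar B(c,11\rho)\subset B(c,R)$, which has mass at most $q'$, we obtain
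$$|g-\psi|\le\frac h{20}+\frac t{20}\le\frac h{16}\ \text{ on }S\cap\bar B(c,\rho),\qquad |\nabla g|\le\frac{2m\Omega}\rho\ \text{ on }\bar B(c,\rho).$$

For each such $x$, choose $v\in S\cap B_q(x)$ with $|\psi(v)|>h$. As $|\psi(x)|\le t\le h/4$,
$$|g(x)|\le5h/16,\qquad |g(v)|>15h/16.$$
This has two consequences.

- The segment $[x,v]$ contains a point where $|g|=h/2$. Thus $x$ is within $r_q(x)$ of $\{H=0\}\cap\bar B(c,\rho)$, where $H=4Q_1^2-h^2Q_0^2$. This polynomial has degree at most $4m$, and it is nonzero because $H(x)<0$.
- The gradient bound gives $h/2\le2m\Omega\,r_q(x)/\rho$, that is, $r_q(x)\ge\rho h/(4m\Omega)$.

Group these points according to $r_q(x)\in(r/2,r]$, where $r=2^{-i}\rho$ and $i\ge0$. By the second consequence, only indices with $2^i\le4m\Omega/h$ occur.

Within one group, the balls $B(x,r/100)$ are disjoint. By the first consequence, they lie in the $2r$-neighborhood of $\{H=0\}\cap\bar B(c,\rho)$. Lemma 1 then bounds the size of the group by $O(m^d2^{i(d-1)})$. Summing over $i$, and using $d\ge2$, gives
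$$|F_c|\lesssim1+m^d(m\Omega/h)^{d-1}.$$
This proves (10).

**Step 3: the recursion.** Let $T\ge1$. By (9), the number of $c\in F'$ with $\omega_{\bar q}(c)\le Th$ is $O(\Gamma T^\beta h^{\beta-1/a})$. For $i\ge0$, the number with $2^iTh<\omega_{\bar q}(c)\le2^{i+1}Th$ is at most $N(2^iTh)\le\mathcal A(2^iTh)^{-\kappa}$. Substituting in (10),
$$h^\kappa|F|\lesssim m^{2d}\left(\Gamma T^{d-1+\beta}h^{\kappa+\beta-1/a}+\mathcal A\sum_{i\ge0}(2^iT)^{d-1-\kappa}\right).$$
The power of $h$ on the right is at most 1, and the series converges because $\kappa>d-1$. Taking the supremum over $h$, $q$ and $F$ gives a constant $C_1\ge1$, independent of $T$, such that
$$\mathcal A\le C_1m^{2d}\big(\Gamma T^{d-1+\beta}+\mathcal A\,T^{d-1-\kappa}\big).$$
Choose $T=(2C_1m^{2d})^{1/(\kappa-d+1)}$. The second term becomes $\mathcal A/2$. Since $\mathcal A$ is finite, it follows that $\mathcal A\lesssim\Gamma m^{O(1)}$.

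**Step 4: conclusion.** Let $F\subset Z$ be $p$-separated, and set $h=\max\{4t,\,p^{1/(\kappa+\beta)}\}$. Splitting $F$ according to whether $\omega_p\le h$ gives
$$|F|\le\Gamma Ch^\beta/p+\mathcal Ah^{-\kappa},$$
which implies (8). ∎

### A.5 Accuracy of the subroutines

From now on $n$ is large, $w$ is as in Theorem 1, and $u=w^{-2}$. We define three events, each of probability $1-O(1/w)$.

**The event $\mathcal E_1$.** All pool points belong to $E_u$, and every open or closed ball $D$ satisfies
$$|\widehat\mu(D)-\mu(D)|\le\xi,\qquad\left|\frac1{w_0}\sum_{i\le w_0}(2Y_i-1)\mathbf 1_D(X_i)-\int_D\psi\,d\mu\right|\le\xi,$$
where $\xi=C_d\sqrt{(\log w)/w}$. Closed balls of radius zero are included.

The probability bound follows from a union bound over the pool and the Vapnik–Chervonenkis inequality for the sets $D\times\{0\}$ and $D\times\{1\}$. Note that $\xi/\tau=o(n^{-1/2})$.

**The event $\mathcal E_2$.** For every stage $j$, every heavy anchor $c$ and every $x\in D_c$, the estimate $\widehat\psi_c(x)$ is within $\Delta_j/4$ of
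$$\widetilde\psi_c(x)=\frac{\sum_{i\le w_0}e^{-|X_i-x|/\sigma_c}(2Y_i-1)}{\sum_{i\le w_0}e^{-|X_i-x|/\sigma_c}}.$$
When $\sigma_c=0$, $\widetilde\psi_c(c)$ denotes the mean of $2Y_i-1$ over the reference points equal to $c$.

To bound the probability, condition on the pool, all its labels, and the earlier draws. After division by $k_j$, the numerator and denominator of (4) are means of i.i.d. variables bounded by $e$. The ratio of their expectations is $\widetilde\psi_c(x)$. The denominator is at least $1/e$, and both means are $(e/\sigma_c)$-Lipschitz on $D_c$.

Apply Hoeffding's inequality on a net of $D_c$ whose mesh is a small constant times $\sigma_c\Delta_j$. This net has $O(n^d)$ points, or one point if $\sigma_c=0$. The failure probability for one anchor is therefore $O(n^de^{-c_1K^2})$, for a constant $c_1>0$. There are at most $n$ heavy anchors and $K\ge\log w\ge\log n$, so the total is $O(1/w)$.

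**The event $\mathcal E_3$.** Whenever $|\mathcal C_j(p)|\le n$, the part of $U_j$ outside the balls $D_c$, $c\in\mathcal C_j(p)$, has mass at most $2n/w_1$.

The block $\mathcal K_j$ is independent of $U_j$ and the reference sample. During the scan, the next point is kept with conditional probability equal to the uncovered mass, which is nonincreasing. If this mass is still above $2n/w_1$ at the end, it was above that value throughout. Coupling with independent uniform variables bounds the failure probability for one pair $(j,p)$ by
$$\Pr\{\mathrm{Bin}(w_1,2n/w_1)\le n\}\le e^{-n/4}.$$
A union bound over $(j,p)$ gives $O(1/w)$, since $w\le n^{\log n}$.

**Lemma 3.** *On $\mathcal E_1\cap\mathcal E_2$, suppose that $\Delta_j\ge n^{-1/2}$ and $L(2p_j)^a\le\Delta_j/2$. Then $|\widehat\psi_c(x)-\psi(x)|\le\Delta_j$ for every heavy anchor $c$ of stage $j$ and every $x\in S\cap D_c$.*

**Proof.** If $\sigma_c=0$, then $x=c$ and $\widehat\mu(\{c\})\ge\tau$. Thus $|\widetilde\psi_c(c)-\psi(c)|\le2\xi/\tau$, and the claim follows.

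Suppose $\sigma=\sigma_c>0$. We use the identity
$$e^{-|v-x|/\sigma}=\int_0^\infty\mathbf 1\{v\in\bar B(x,\sigma y)\}\,e^{-y}\,dy. \tag{11}$$
On $\mathcal E_1$, it shows that the numerator and denominator of $\widetilde\psi_c(x)$, divided by $w_0$, are within $\xi$ of their population versions. The empirical denominator is at least $e^{-2}\widehat\mu(D_c)\ge e^{-2}\tau$, so both denominators are at least $\tau/10$. Hence $\widetilde\psi_c(x)$ is within $20\xi/\tau$ of the population ratio.

By (11), the population ratio is a convex combination of averages of $\psi$ over the balls $\bar B(x,\sigma y)$. For $y\le K-1$,
$$B(x,\sigma y)\subset B(c,\widehat r_{p_j}(c)),$$
and the larger ball has mass at most $p_j+\xi\le2p_j$. By (H1), these averages are within $L(2p_j)^a$ of $\psi(x)$. The values $y>K-1$ have total weight at most $10e^{1-K}/\tau=O(w^{-3/4})$ in the combination.

Altogether, $|\widehat\psi_c(x)-\psi(x)|\le\Delta_j/4+\Delta_j/2+o(n^{-1/2})\le\Delta_j$. ∎

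### A.6 Label complexity and proof of Theorem 1

Work on $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$. Fix $\kappa$ as in Proposition 2, and set
$$b=2+\frac{\kappa}{a(\kappa+\beta)}.$$
Let $q_j$ be the largest power of 2 that is at most $1/8$ and satisfies $L(2q_j)^a\le\Delta_j/2$. Then $q_j\asymp\Delta_j^{1/a}$. By the assumption on $w$, we have $q_j\in\mathcal G$ whenever $\Delta_j\ge n^{-1/2}$.

**Number of anchors.** Suppose that $\Delta_j\ge n^{-1/2}$ and
$$|\psi|\le4\Delta_j\quad\text{on }S\cap U_j. \tag{12}$$
Put $p=q_j/2$. On $\mathcal E_1$ we have $\widehat r_{q_j}\ge r_p$. Distinct anchors $c,c'\in\mathcal C_j(q_j)$ therefore satisfy
$$|c-c'|>\min\{r_p(c),r_p(c')\}/K.$$

Take a maximal $p$-separated subset $F$ of these anchors. Every anchor lies in a ball $\bar B(c,r_p(c)/25)$ with $c\in F$. On that ball $r_p\ge r_p(c)/2$, so it contains $O(K^d)$ anchors.

Apply Proposition 2 to $F$ with $t=4\Delta_j$. Since $\kappa+\beta\ge1/a$,
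$$t^\beta/p\asymp p^{a\beta-1}\le p^{-\kappa/(\kappa+\beta)}.$$
Also $K$, $\Gamma$ and $m$ are $O(\log^2n)$. Hence there is a constant $C_2\ge1$ such that
$$k_j|\mathcal C_j(q_j)|\le C_2(\log n)^{C_2}\Delta_j^{-b}. \tag{13}$$

**Correctness of the stages.** Let $j^*$ be the largest integer for which the right side of (13) is at most $n/J$. As $b\ge2$, we have $\Delta_{j^*}\ge n^{-1/2}$ and $j^*\le J$. By maximality,
$$\Delta_{j^*}\lesssim\big((\log n)^{C_2+1}/n\big)^{1/b}.$$

Condition (12) is trivial for $j=1$. Suppose it holds at a stage $j\le j^*$. By (13), $q_j$ is affordable in step 2, so the algorithm does not stop and $p_j\le q_j$. Lemma 3 then applies. Every point of $S$ given a final label at this stage receives its Bayes label. Every point of $S\cap U_{j+1}$ satisfies $|\psi|\le2\Delta_j=4\Delta_{j+1}$. By induction, (12) holds for all $j\le j^*+1$.

**Excess risk.** A point dropped by stage $j^*$ is either uncovered or lies in the ball of an anchor that is not heavy. Each stage has at most $n$ anchors, so these points have total mass at most
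$$J\big(2n/w_1+n(\tau+\xi)\big)=O\big(n^{-(1+\beta)/2}\big).$$
All other errors on $S$ lie in $U_{j^*+1}$, whatever the later stages do. By (1) and (H2), they cost at most $C(2\Delta_{j^*})^{1+\beta}$. Adding the failure probabilities gives
$$\mathbb E\big[R(\widehat f_{n,w})-R(f^*)\big]\lesssim(\log n)^{O(1)}\,n^{-(1+\beta)/b}.$$

Let $\kappa_0=\max\{d-1,\,1/a-\beta\}$. Then $\kappa_0/(\kappa_0+\beta)=1-\theta$, so $(1+\beta)/b\to\gamma$ as $\kappa\downarrow\kappa_0$. This proves the first assertion. If $\alpha(d-1+\beta)<d$, then $\kappa_0>d-1$ and we may take $\kappa=\kappa_0$, which proves the second. ∎

**The pointwise case.** Under (H3), $\omega_p\le t+Lp^a$ on $Z$. We may then use (9) in place of Proposition 2. For $a\beta<1$, this gives (13) with $b=2+1/a-\beta$, and hence the rate (3) up to logarithms.

## Appendix B. Detailed proofs of Theorems 2 and 3

Here implicit constants depend only on $(d,\alpha,\beta)$, and $n$ is large. We call the left side of (H1) the *bias* of the ball. The coordinate vectors are $e_1,\dots,e_d$.

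### B.1 Reduction to hidden signs

We use a standard version of Assouad's argument for sequential designs.

**Lemma 4.** *Let $\mu$ have finite support. Let $G_1,\dots,G_N\subset S$ be disjoint, and let $x_i\in G_i$ have mass $\nu$. Suppose $|\psi_0|\le1/2$, $\psi_0(x_i)=0$ and $0<\delta\le1/4$. For $\zeta\in\{-1,1\}^N$, define*
$$\psi_\zeta=\psi_0+\delta\sum_i\zeta_i\mathbf 1_{G_i}.$$
*If $20n\delta^2\le N$, every active learner has expected excess risk at least $N\nu\delta/4$ for some $\zeta$.*

**Proof.** The law of the pool does not depend on $\zeta$. Flipping $\zeta_i$ changes $\eta$ only on $G_i$, by $\delta$, and all values of $\eta$ lie in $[1/8,7/8]$. Let $n_i$ count the requests in $G_i$. By the chain rule, the Kullback–Leibler divergence between the two laws of the transcript is at most $10\delta^2\,\mathbb E_\zeta n_i$.

By the inequalities of Pinsker and Jensen, the total variation distance, averaged over $\zeta$ and $i$, is at most $\sqrt{5\delta^2n/N}\le1/2$. The average probability of misclassifying $x_i$ is thus at least $1/4$. Each such error costs $\nu\delta$. ∎

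In each construction below, replacing $\psi_0$ by $\psi_\zeta$ changes any bias by at most $2\delta$. Moreover, $\mu$ is even and $\psi_0$ is odd in the first coordinate. Consequently, $\psi_0$ has average zero on every ball centered on $\{v_1=0\}$.

### B.2 Proof of Theorem 2 when $\alpha(d-1+\beta)\le d$

Here $\theta=a\beta<1$. For $\alpha\le1$, this exponent is the one in Minsker's (2012) lower bound. We give a direct construction.

Choose $\delta$ so that $\delta^{\beta-1/a-2}=20n$, and let $N=\lceil\delta^{\beta-1/a}\rceil$. Give each point $x_i=(i/N)e_2$, $1\le i\le N$, the mass $\nu=\delta^\beta/(2N)\ge\delta^{1/a}/4$. Divide the remaining mass equally between $\pm2e_1$. Set $\psi_0(v)=\frac12\operatorname{sign}(v_1)$, with $\operatorname{sign}(0)=0$, and $G_i=\{x_i\}$.

A ball centered at $x_i$ has bias at most $2\delta\lesssim\nu^a$. An open ball centered at $\pm2e_1$ has mass at least $1/4$. Thus (H1) holds.

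We have $|\psi_\zeta|=\delta$ on a set of mass $\delta^\beta/2$, and $|\psi_\zeta|=1/2$ elsewhere. This gives (H2). The support is bounded, and $\mu(\bar B(x,r)\setminus\{x\})\le r$ for $x\in S$. This gives (H6).

Lemma 4 yields the lower bound $\delta^{1+\beta}/8\asymp n^{-\gamma}$. ∎

### B.3 Proof of Theorem 2 when $\alpha(d-1+\beta)>d$

The hypothesis now gives $\alpha\le2\beta-1$. It also forces $\beta\ge1$, since otherwise $\alpha>d/(d-1+\beta)>1>2\beta-1$.

**Construction.** Let $1/\ell$ be a large integer, and set
$$p=\ell^{d-1+\beta},\qquad\delta=p^a/16\le\ell/16,\qquad\Lambda=\lceil(\beta-1)\log(1/\ell)\rceil+6.$$
Then $e^{-\Lambda}\asymp\ell^{\beta-1}$. Define
$$\mathbb L'=\{\ell,2\ell,\dots,1\}^{d-1},\qquad\mathbb L=\big\{(v_1,v'):v_1\in\ell(\mathbb Z+\tfrac12),\ |v_1|<\Lambda,\ v'\in\mathbb L'\big\}.$$

Give $v\in\mathbb L$ the weight $\ell^de^{-\Lambda}\cosh v_1$. Enumerate $\{0\}\times\mathbb L'$ as $x_1,\dots,x_N$, with $N=\ell^{-(d-1)}$, and give each $x_i$ the weight $\delta^\beta\ell^{d-1}$. The total weight is $\asymp1$, and we normalize it to obtain $\mu$.

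Each point of $\mathbb L$ has mass $\gtrsim p$, and every atom has mass $\lesssim\ell^d$. The mass $\nu$ of $x_i$ satisfies
$$\nu/p\asymp(\delta/\ell)^\beta\le\delta/\ell. \tag{14}$$
Finally, set $\psi_0(v)=\frac12\tanh v_1$ and $G_i=\{x_i,\ x_i\pm\frac\ell2e_1\}$.

These choices rest on the identity
$$\cosh v_1\,(\tanh v_1-\tanh z_1)=\frac{\sinh(v_1-z_1)}{\cosh z_1}, \tag{15}$$
whose right side is odd in $v_1-z_1$. It gives a lattice version of the weighted mean-value properties studied by Bose (1965).

**Condition (H1) at $x_i$.** For $r\le\ell/2$, the closed ball meets $S$ in $\{x_i\}$ or $G_i$, so the bias is zero. For $r>\ell/2$, the open ball has mass $\gtrsim p$, and the bias is at most $2\delta\lesssim p^a$.

**Condition (H1) at $z\in\mathbb L$.** Every open ball centered at $z$ has mass $\gtrsim p$, so a bias of order $\delta$ is allowed. It therefore suffices to treat $\psi_0$. By symmetry, assume $z_1>0$. There are three cases.

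1. *$z_1+r<\Lambda$.* The set $\mathbb L\cap\bar B(z,r)$ is invariant under $v_1\mapsto2z_1-v_1$. By (15), it contributes zero to the integral of $\psi_0-\psi_0(z)$.

   If the ball contains a point $x_i=(0,v')$, it also contains the lattice points $(v_1,v')$ with $0<v_1\le z_1$. There are at least $z_1/\ell$ of these. By (14), the points $x_i$ thus carry a fraction $\lesssim\nu\ell/(pz_1)\lesssim\delta/z_1$ of the mass of the ball. Since $|\psi_0(z)|\le z_1/2$, the bias is $O(\delta)$.

2. *$z_1+r\ge\Lambda$ and $r\ge3$.* The open ball contains every lattice point with $\Lambda-2\le v_1\le\Lambda-1$ and $|v'-z'|<1$, because $|v_1-z_1|\le r-1$ for these points. Its mass is therefore $\gtrsim1$, and (H1) is immediate.

3. *$z_1+r\ge\Lambda$ and $r<3$.* The ball lies in $\{v_1>\Lambda-6\}$. There, all atoms belong to $\mathbb L$ and have mass $\asymp\ell^d$, and $|\nabla\psi_0|\lesssim e^{-2\Lambda}\asymp\ell^{2\beta-2}$. If $r<\ell$, the bias is zero. Otherwise, the open ball has mass $\gtrsim r^d$, and the bias is
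$$\lesssim r\ell^{2\beta-2}\le r^{2\beta-1}\lesssim r^\alpha=(r^d)^a.$$

**Condition (H2).** It suffices to consider $t\le1/8$. The points $x_i$ contribute only when $t\ge\delta$, and their total mass is $\lesssim\delta^\beta$.

On $\mathbb L$, we have $|\psi_0|\ge\ell/5\ge2\delta$, so $|\psi_\zeta|\ge|\psi_0|/2$. Thus $|\psi_\zeta(v)|\le t$ implies $|\tanh v_1|\le4t$, and hence $|v_1|\le5t$. This is possible only if $t\ge\ell/10$. In that case there are at most $20t/\ell$ such layers, each of mass $\lesssim\ell^\beta$. Their total mass is $\lesssim t\ell^{\beta-1}\lesssim t^\beta$.

**Condition (H6).** The atoms are at least $\ell/2$ apart and have mass $\lesssim\ell^d$. Hence, for $x\in S$,
$$\mu(\bar B(x,r)\setminus\{x\})\lesssim\min\{r^d,1\}\le r.$$
Next, $\mu(|v_1|<\Lambda-y)\lesssim e^{-y}$ for all $y\ge0$. For a suitable constant $y_0$, each of the two sets $\{\pm v_1\ge\Lambda-y_0\}$ therefore has mass at least $1/8$. It follows that
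$$r_{1/8}(v)\le\Lambda-|v_1|+y_0+\sqrt d\qquad(v\in S).$$
So $r_{1/8}$ has an exponential tail, uniformly in $\ell$. This proves (H6) with $s=1$, and Proposition 1 gives (H5).

**Choice of $\ell$.** Take
$$1/\ell=\left\lceil n^{1/(d-1+2a(d-1+\beta))}\right\rceil.$$
Then $20n\delta^2\le N$. Since $1-\theta=(d-1)/(d-1+\beta)$, Lemma 4 gives an excess risk
$$\gtrsim\delta^{1+\beta}\asymp n^{-\frac{a(1+\beta)}{2a+1-\theta}}=n^{-\gamma}.\qquad∎$$

### B.4 Proof of Theorem 3

The upper bound is the passive result quoted in Section 3.2. For the lower bound, we work in a plane inside $\mathbb R^d$. Set
$$\delta=(20n)^{-a/(2a+1)},\qquad N=\lceil\delta^{-1/a}\rceil,$$
so that $20n\delta^2\le N$.

**The support.** Start with $S_0=\{e_1,-e_1\}$. Given $S_{i-1}$, form $S_i$ by adding
$$y_i=(b_i,h_i),\qquad z_i=(-b_i,h_i),\qquad x_i=(0,t_i),$$
where the parameters are chosen in the following order.

- Take $h_i$ larger than the second coordinate of every point of $S_{i-1}$.
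- As $b_i\to\infty$, we have $|y_i-v|=b_i-v_1+o(1)$ for $v\in S_{i-1}$, while $|y_i-z_i|=2b_i$. Take $b_i$ so large that $y_i$ is strictly closer to $e_1$ than to any point of $S_{i-1}\cup\{z_i\}$ with nonpositive first coordinate. Require also that the distance from $\{y_i,z_i\}$ to $S_{i-1}$ exceed the diameter of $S_{i-1}$.
- As $t_i\to\infty$, we have $|x_i-v|=t_i-v_2+o(1)$ for $v\in S_{i-1}\cup\{y_i,z_i\}$. Take $t_i$ so large that the nearest points to $x_i$ in this set are exactly $y_i$ and $z_i$. Require also that the distance from $x_i$ to this set exceed its diameter.

The diameter conditions ensure that later points do not disturb these comparisons. The symmetric set $S=S_N$ therefore has two properties:

(i) The nearest points to $x_i$ in $S\setminus\{x_i\}$ are exactly $y_i$ and $z_i$, at equal distance.

(ii) The point $y_i$ is strictly closer to $e_1$ than to any point of $S$ with nonpositive first coordinate. The symmetric statement holds for $z_i$.

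**The distributions.** Give each $y_i$ and each $z_i$ the mass $1/(8N)$, and each $x_i$ the mass $\nu=\delta^\beta/(4N)$. Divide the rest equally between $\pm e_1$, so that each has mass at least $1/4$. Set
$$\psi_0(v)=\tfrac12\operatorname{sign}(v_1),\qquad G_i=\{x_i,y_i,z_i\}.$$

We have $|\psi_\zeta|=\delta$ on the points $x_i$, whose total mass is $\delta^\beta/4$, and $|\psi_\zeta|\ge1/4$ elsewhere. This gives (H2).

For (H1), note that $\delta\asymp N^{-a}$, and consider each possible center.

- *Center $\pm e_1$.* Every open ball has mass at least $1/4$.
- *Center $y_i$.* If all atoms in the closed ball have positive first coordinate, the bias is at most $2\delta$ and the open ball has mass at least $1/(8N)$. Otherwise, by (ii), the open ball contains $e_1$ and has mass at least $1/4$. The center $z_i$ is symmetric.
- *Center $x_i$.* For $r\le|x_i-y_i|$, property (i) shows that the closed ball meets $S$ in $\{x_i\}$ or $G_i$, so the bias is zero. For larger $r$, the open ball has mass at least $1/(4N)$, and the bias is at most $2\delta$ by symmetry.

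All these distributions thus belong to $\mathcal P(\alpha,\beta)$. Lemma 4 gives the lower bound
$$\frac{\delta^{1+\beta}}{16}\asymp n^{-\frac{\alpha(\beta+1)}{2\alpha+d}}.\qquad∎$$

Conditions (H1) and (H2) are invariant under dilation. If the atoms are placed at mutual distance at least 1, the first part of (H6) holds with $s=M_0=1$. If instead $S$ is shrunk into the unit ball, the second part holds with $s=1$ and $M_0=2$. This proves the third remark of Section 5.1.
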